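# Black-box Selective Inference without a Basis: A Sharp Dimension Threshold for Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection algorithm that can be rerun but not described may be accounted for by rerunning it on resampled data. The existing guarantee for this approach requires the analyst to name a low-dimensional statistic through which the algorithm sees the data, and assumes that a smooth selection probability has been learned accurately. We remove these requirements and determine when resampling can succeed. Suppose that the algorithm uses all $n$ observations and depends on them, in an arbitrary measurable way, through the means of $d$ *unknown* features. Under moment and density conditions on the features, we construct confidence intervals with asymptotically exact conditional coverage and length of order $n^{-1/2}$ whenever $d=o(n)$. For regular rules, the method agrees with an oracle that knows the features and the rule. If instead $d\ge cn$ for some $c>0$, no valid procedure based on $\exp(o(\sqrt n))$ resamples has nontrivial local power, even when the algorithm in fact ignores the data.

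## 1 Introduction

A confidence interval for a parameter chosen by looking at the data should remain valid given that choice (Fithian et al., 2014). Such intervals are available when the selection event has an explicit form (Lee et al., 2016), and for these events the Gaussian theory extends to nonparametric models (Tian and Taylor, 2018; Tibshirani et al., 2018; Panigrahi, 2018). Most analysis pipelines have no explicit form, but they can be run again.

Building on Markovic et al. (2019), Liu, Markovic-Voronov and Taylor (2022) rerun the algorithm on bootstrap samples. They train a classifier to predict, from a summary statistic called the *basis*, whether the same model is selected. Their coverage theorem has three requirements that cannot be checked for a true black box:

- the analyst knows a basis of fixed dimension;
- the selection probability is a locally Lipschitz function of it;
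- the classifier has learned this function.

Other approaches also need information about the algorithm or the distribution. Liu and Panigrahi (2025) bound the coverage error by the error of a learned transport map. He and Liu (2026) and Zhang et al. (2027) avoid learning, but need a null distribution that can be evaluated or simulated. Gunsilius et al. (2026) rerun the algorithm on subsamples, under assumptions relating its behavior there to its behavior on the full sample. The multiscale bootstrap of Terada and Shimodaira (2017) needs no basis, and is justified for Gaussian data and regions with smooth or nearly flat boundaries.

This work asks what resampling can achieve when a basis of dimension $d$ exists but is hidden. The answer comes from comparing two numbers. Moving an estimate by one standard error requires duplicating about $\sqrt n$ observations. Duplicates inflate the variance of every coordinate of the basis, and the algorithm can notice this once there are about $n/\sqrt d$ of them. The latter quantity is familiar from sample amplification (Axelrod et al., 2020). So we can hope to probe the algorithm unnoticed when
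$$
\sqrt n\ll n/\sqrt d,\qquad\text{that is,}\qquad d\ll n .
$$
We prove that this is the exact threshold.

Section 2 formulates the problem. Section 3 gives a resampling scheme that moves every hidden basis in the right direction at once, and turns $B$ reruns into a confidence interval. It uses no holdout sample, added noise or classifier. Section 4 shows that the simplest version is asymptotically exact for every $B$ when $d=o(\sqrt n)$ and can fail when $d\gg\sqrt n$. A version with a random burn-in works for all $d=o(n)$, and no resampling method works beyond that. The proofs are in Appendix A.

## 2 Problem formulation

Let $D=(X_1,\dots,X_n)$ be i.i.d. from an unknown distribution $\mathbb F$. A selection algorithm $\mathcal S$ returns $\widehat M=\mathcal S(D)$. It may be random, in which case each call uses fresh randomness. Fix a model $M$. The parameter of interest is $\theta=\mathbb E Y$, where $Y=y(X)$ is a known function that may depend on $M$. Let $\sigma^2=\operatorname{Var}Y$, and let $\hat\theta,\hat\sigma^2$ be the sample mean and variance. Section 4 also covers other asymptotically linear estimators.

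A *resample* is a dataset of size $n$ made of points of $D$, with repetition allowed. A *resampling procedure* sees $D$, calls $\mathcal S$ on resamples of its choice, possibly adaptively, and reports a confidence set.

### 2.1 The hidden basis

We suppose that $\mathcal S$ sees a dataset only through the sample mean of some feature vector. After appending $Y$ to the features and making an affine change of coordinates, we may write this vector as $\xi(X)\in\mathbb R^d$, with
$$
\mathbb E\xi=0,\qquad \operatorname{Cov}\xi=I_d,\qquad\text{first coordinate }\ \psi=(Y-\theta)/\sigma .
$$
For a dataset $D'$ of size $n$, put $Z(D')=n^{-1/2}\sum_{x\in D'}\xi(x)$. Our supposition is that
$$
\mathbb P\{\mathcal S(D')=M\mid D'\}=\pi(Z(D'))\quad\text{for every }D'. \tag{1}
$$
The analyst knows neither $\xi$ nor $\pi$.

Write $Z=Z(D)=(T,U)$, where $T=\sqrt n(\hat\theta-\theta)/\sigma$. Let $\varphi$ and $\Phi$ be the standard normal density and CDF. An oracle that knows the basis, its covariance and the rule would test a value $\vartheta$ with
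$$
p^\circ(\vartheta)=\frac{\int_T^\infty\varphi(x+\eta)\,\pi(x,U)\,dx}{\int_{\mathbb R}\varphi(x+\eta)\,\pi(x,U)\,dx},\qquad \eta=\frac{\sqrt n(\theta-\vartheta)}{\sigma}. \tag{2}
$$
This is the pivot that Liu et al. (2022, Section 2.1) set out to learn. It involves $\pi$ only on the line through $Z$ in the direction $e_1=(1,0,\dots,0)$.

### 2.2 A first example: drop-the-losers design

In a two-stage trial with equal stage sizes, let $X$ contain one first-stage response from each arm and one second-stage response from arm $k^*$. The model $M$ says that $k^*$ won the first stage, and $Y$ is the average of the two responses from that arm. If the winner is the arm with the largest mean, then $\pi$ is the indicator of a polyhedron and (2) is a truncated normal tail probability.

Now suppose that the winner is chosen by sealed software, which may also weigh the means of many secondary endpoints. Equation (1) still holds, but the analyst cannot write down the basis. The method below treats the two cases identically.

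## 3 Resampling along the hidden line

### 3.1 Generate the resamples

Fix the number $B$ of reruns. Split the observations into disjoint pairs, group the pairs into batches of $q=\lceil n^{3/5}/\sqrt B\rceil$ pairs, and label the batches alternately *up* and *down*. For each pair $(X,X')$, toss one coin with probability of heads
$$
\min\{1,\ n^{-1/10}|Y-Y'|\}.
$$
To *play* an up batch, go through its pairs that show heads and replace the member with the smaller $Y$ by a copy of the other member. To play a down batch, replace the member with the larger $Y$ instead. Let $D(i,j)$ be the resample obtained by playing the first $i$ up batches and the first $j$ down batches. For fixed $i,j$, it is defined for all large $n$.

This is the proportional imitation rule of evolutionary game theory (Schlag, 1998). It is useful here because
$$
\mathbb E\big[|Y-Y'|\operatorname{sign}(Y-Y')\{f(X)-f(X')\}\big]=2\operatorname{Cov}(Y,f(X))
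$$
for every feature $f$. Each feature mean therefore drifts in proportion to its covariance with $\hat\theta$, whether or not we know the feature. Up to noise, one batch moves $Z$ by $\pm he_1$, where $h=2\sigma/\sqrt B$.

### 3.2 Computing p-values

Draw $J$ uniformly from $\{0,\dots,B\}$. For each nonzero $m\in\{-J,\dots,B-J\}$, run $\mathcal S$ once on a resample $D(i,j)$ with $i-j=m$. We consider two ways to choose it.

- **Short walk.** Use $D(m,0)$ if $m>0$, and $D(0,-m)$ if $m<0$.
- **Long walk.** Fix an integer $K\ge2$ and draw one $k$ uniformly from $\{1,\dots,K\}$. Independently for each $m$, draw $j$ uniformly from $\{B,\dots,B+2^k-1\}$ and use $D(j+m,j)$.

Let $\ell_m$ indicate that the run returned $M$, and put $\ell_0=1$. With $\hat h=2\hat\sigma/\sqrt B$ and an independent $V\sim\mathrm{Unif}[0,1]$, define
$$
w_m(\vartheta)=\ell_m\,\varphi\Big(\frac{\sqrt n(\hat\theta-\vartheta)}{\hat\sigma}+\hat hm\Big),\qquad
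p(\vartheta)=\frac{Vw_0(\vartheta)+\sum_{m>0}w_m(\vartheta)}{\sum_m w_m(\vartheta)} .
$$
The weights form an exponential family in $\vartheta$, so $p$ is nondecreasing. Hence
$$
\mathcal I=\{\vartheta:\ \alpha/2<p(\vartheta)\le1-\alpha/2\}
$$
is an interval, and all of it is computed from the same $B$ reruns. Liu et al. (2022) also use a discrete exponential family. Placing the observed data at a random position is the device of Besag and Clifford (1989).

### 3.3 Why walk further

The argument of Besag and Clifford needs a reversible walk. Ours is not reversible when $d\gg\sqrt n$, because every batch, up or down, increases $|U|$ by an amount that exceeds the noise. The algorithm can then treat the resamples systematically differently from the original data.

We show that the walk remains asymptotically *stationary* as long as $d=o(n)$. Stationarity suffices, because the averages of a bounded stationary sequence can change appreciably at only a few dyadic scales, and a random scale is unlikely to be one of them. Random dyadic windows were used for prediction by Drucker (2013) and Qiao and Valiant (2019).

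## 4 Theoretical analysis

Fix $\kappa\ge1$ and a sequence $d_n$. Let $\mathcal F_n$ be the class of pairs $(\mathbb F,\mathcal S)$ satisfying the following three assumptions.

**Assumption 1 (Hidden basis).** Equation (1) holds for some $\xi$ of dimension $d\le d_n$ and some measurable $\pi:\mathbb R^d\to[0,1]$.

The rule may be deterministic or discontinuous, and may change arbitrarily with $n$.

**Assumption 2 (Moments).** We have $\kappa^{-1}\le\sigma\le\kappa$, $\ \mathbb E(v^\top\xi)^4\le\kappa$ for all unit vectors $v$, and $\mathbb P(|\xi|>\sqrt n)\le\kappa n^{-2}$.

For bounded $d$, the last condition follows from the second after enlarging $\kappa$.

**Assumption 3 (Density).** For some $n_0\le\sqrt n$, the vector $n_0^{-1/2}\sum_{i\le n_0}\xi(X_i)$ has a weakly differentiable density $f$ whose Fisher information satisfies $\int\nabla f\,\nabla f^\top/f\preceq\kappa I_d$.

This holds with $n_0=1$ if $\xi$ is a rotation of independent coordinates with Fisher information at most $\kappa$. It also holds if $\xi$ contains an independent $N(0,I_d/\kappa)$ summand. Some condition of this kind is needed for $d$ to measure anything, since one discrete feature can encode many others in its digits. We do not use a multivariate central limit theorem for $Z$.

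**Theorem 1 (Asymptotic coverage probability).** Fix $B\ge1$. Suppose that either

(a) the short walk is used and $d_n=o(\sqrt n)$, in which case put $\varepsilon=0$; or

(b) the long walk is used and $d_n=o(n)$, in which case put $\varepsilon=7\log_2(BK)/\sqrt K$.

Then
$$
\limsup_{n\to\infty}\ \sup_{\mathcal F_n}\ \big|\mathbb P(\theta\in\mathcal I,\ \widehat M=M)-(1-\alpha)\,\mathbb P(\widehat M=M)\big|\le\varepsilon .
$$

In case (b), the error therefore tends to zero if $K=K_n\to\infty$ slowly enough. The number of reruns need not grow. It affects only the length of the interval.

To describe the length, let $\operatorname{osc}_\delta(z)=\sup_{|v|\le\delta}|\pi(z+v)-\pi(z)|$. Call a sequence of elements of $\mathcal F_n$ *regular* if its basis has dimension $o(\sqrt n)$ and
$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb E\operatorname{osc}_\delta(Z)=0 .
$$
The displayed condition holds for uniformly Lipschitz rules and for polyhedra with a bounded number of facets.

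**Theorem 2 (Length and efficiency).** Consider either case of Theorem 1, with $K=B$ in case (b).

(i) For every $\eta\ge3/\alpha$,
$$
\limsup_{B\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathcal F_n}\ \mathbb P\Big(\mathcal I\not\subset\Big[\theta\pm\frac{\eta\sigma}{\sqrt n}\Big],\ \widehat M=M\Big)\le\frac{24\log\eta}{\eta}.
$$

(ii) Along any regular sequence, for every $\eta\in\mathbb R$ and $\vartheta=\theta-\eta\sigma/\sqrt n$,
$$
\lim_{B\to\infty}\limsup_{n\to\infty}\mathbb E\big[|p(\vartheta)-p^\circ(\vartheta)|\,\mathbf 1\{\widehat M=M\}\big]=0 .
$$

Part (i) holds for every rule. A heavy tail is to be expected, since even oracle intervals can have infinite expected length (Kivaranovic and Leeb, 2021). Part (ii) says that, for regular rules, ignorance of the basis costs no local power.

For the converse, call a sequence of confidence sets $\mathcal I_n$ *valid* if, for every $p_0>0$,
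$$
\liminf_{n\to\infty}\ \inf_{\mathcal F_n:\ \mathbb P(\widehat M=M)\ge p_0}\mathbb P(\theta\in\mathcal I_n\mid\widehat M=M)\ge1-\alpha .
$$
Call it *root-$n$* if
$$
\lim_{\eta\to\infty}\limsup_{n\to\infty}\sup_{\mathcal F_n}\mathbb P(\sqrt n\operatorname{diam}\mathcal I_n>\eta,\ \widehat M=M)=0 .
$$
In the next three statements, $\kappa$ exceeds a universal constant.

**Theorem 3 (Impossibility).** Suppose that $\liminf d_n/n>0$. For each $\eta>0$ there are distributions $\mathbb F_{n,\eta}$, satisfying Assumptions 2 and 3 with $d=1$ and having $\sqrt n\,\theta/\sigma\to\eta$, with the following property. If a valid resampling procedure makes $\exp(o(\sqrt n))$ calls and is applied to the algorithm that always returns $M$, then
$$
\liminf_{n\to\infty}\ \mathbb P_{\mathbb F_{n,\eta}}(0\in\mathcal I_n)\ge1-\alpha .
$$

Thus an effect of any fixed number of standard errors goes undetected, although no selection has taken place.

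**Corollary 4 (The threshold).** Let $\alpha<1/2$. A valid root-$n$ resampling procedure with $\exp(o(\sqrt n))$ calls exists if and only if $d_n=o(n)$.

Finally, the restriction on the short walk cannot be removed.

**Proposition 5.** Suppose that $d_n/\sqrt n\to\infty$. For each $B$ there is a sequence in $\mathcal F_n$ with $\mathbb P(\widehat M=M)\to1/(2B+2)$ along which the conditional coverage of the short walk tends to a limit $c_B$, and $c_B\to0$ as $B\to\infty$.

**Remark (Other parameters).** Let $\hat\theta$ be any estimator with $\sqrt n(\hat\theta-\theta)/\sigma=T+o_p(1)$, where $\psi$ is now its standardized influence function, and let $\hat\sigma/\sigma\to1$ in probability. Fit $y$ on $o(n)$ observations kept out of the batches, so that $\|y/\sigma-\psi\|_{L^4(\mathbb F)}\to0$ in probability. Theorems 1 and 2 hold along any such sequence. Indeed, the proofs use $y$ only through (7) below, which holds conditionally on those observations, and their contribution to $T$ is $o_p(1)$.

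## 5 Conclusion

Resampling supports conditional inference after a black-box selection exactly when the algorithm compresses the data into $o(n)$ feature means. The analyst need not know the features, and the rule need not be smooth.

The results are asymptotic and concern models whose selection probability stays bounded away from zero. The bound for the long walk decays only logarithmically in the length of the walk. Its role is to locate the threshold, and the short walk is the version intended for use. We do not know the best possible rate when $\sqrt n\ll d\ll n$.

## Appendix A: Proofs

Constants $C$ depend only on $\kappa$.

### A.1 Proof of Theorem 1

It suffices to consider an arbitrary sequence in $\mathcal F_n$ and to argue along subsequences. Write $Z(i,j)=Z(D(i,j))$. By compactness we may assume that $\sigma$ converges, so that $\hat h$ converges in probability to a limit $h>0$. We may also assume that
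$$
\big(T,\ (\pi(Z(i,j)))_{i,j\ge0}\big)\ \Rightarrow\ \big(T_\infty,\ (\Pi_{i,j})_{i,j\ge0}\big)\quad\text{in }\mathbb R\times[0,1]^{\mathbb N^2}.
$$
By Lyapunov's theorem, $T_\infty\sim N(0,1)$. Let $\mathbb E_t$ denote expectation given $T_\infty=t$. The following lemma is proved in Section A.6.

**Lemma 6 (Change of origin).** The following hold for almost every $t$.

(a) Put $\Pi_m=\Pi_{\max(m,0),\max(-m,0)}$. If $d=o(\sqrt n)$, then for each $m\in\mathbb Z$ the law of $(\Pi_{m+l})_{l\in\mathbb Z}$ under $\mathbb E_t$ is the law of $(\Pi_l)_{l\in\mathbb Z}$ under $\mathbb E_{t+hm}$.

(b) If $d=o(n)$, then for all $i,j\ge0$ the law of $(\Pi_{i+a,j+b})_{a,b\ge0}$ under $\mathbb E_t$ is the law of $(\Pi_{a,b})_{a,b\ge0}$ under $\mathbb E_{t+h(i-j)}$.

Index the grid by $b=J+m\in\{0,\dots,B\}$, so that $\ell=(\ell_0,\dots,\ell_B)$ and $\ell_J=1$. The left end of the grid is $\hat t=\sqrt n(\hat\theta-\theta)/\hat\sigma-\hat hJ$.

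**Lemma 7 (Position of the data in the grid).** There are laws $\nu_t$ on $\{0,1\}^{B+1}$ with the following property. If $|g|\le1$ and $g$ is continuous in $(t,h)$, then $\lim_n\mathbb E[g(\hat t,\hat h,\ell,J)\mathbf 1\{\widehat M=M\}]$ is within $\varepsilon$ of
$$
\frac1{B+1}\iint\sum_{J=0}^B\varphi(t+hJ)\,\ell_J\,g(t,h,\ell,J)\ \nu_t(d\ell)\,dt . \tag{3}
$$

*Proof.* For $a\in[0,1]^{B+1}$, let $g_J(t,a)$ be the mean of $g(t,h,\ell,J)$ when $\ell_J=1$ and the other $\ell_b$ are independent Bernoulli$(a_b)$. Then $a_Jg_J(t,a)$ is the mean of $\ell_Jg$ when *all* the $\ell_b$ are independent Bernoulli$(a_b)$. Also $|g_J(t,a)-g_J(t,a')|\le2\sum_{b\ne J}|a_b-a'_b|$.

For the short walk, the limit equals
$$
\frac1{B+1}\sum_{J}\int\varphi(t+hJ)\ \mathbb E_{t+hJ}\big[\Pi_{0,0}\ g_J\big(t,(\Pi_{b-J})_b\big)\big]\,dt . \tag{4}
$$
By Lemma 6(a), the inner expectation is $\mathbb E_t[\Pi_J\,g_J(t,(\Pi_b)_b)]$. This gives (3), where $\nu_t$ is the mixture of product laws with means $(\Pi_b)_b$.

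For the long walk, fix $k$ and put
$$
a^k_m=2^{-k}\sum_{j=B}^{B+2^k-1}\Pi_{j+m,j},\qquad a^k=(a^k_0,\dots,a^k_B).
$$
Given $k$, the limit is (4) with $a^k_{b-J}$ in place of $\Pi_{b-J}$. Let $r=\lceil\log_2(B^2K)\rceil$ and suppose that $k>r$.

Apply Lemma 6(b) with origin $(j+J,j)$, where $B\le j<B+2^{k-r}$. The inner expectation becomes $\mathbb E_t[\Pi_{j+J,j}\,g_J(t,\tilde a)]$, where $\tilde a$ is $a^k$ with its averaging window shifted by $j$. Since $|\tilde a_b-a^k_b|\le j2^{-k}$, replacing $\tilde a$ by $a^k$ costs at most $2B(B+1)2^{-r}\le4/K$. Now average over $j$. This shows that the inner expectation differs from $\mathbb E_t[a^k_J\,g_J(t,a^k)]$ by at most
$$
4/K+\mathbb E_t|a^{k-r}_J-a^k_J| .
$$
For $k\le r$ we bound the same difference by $2$.

By Lemma 6(b) with $i=j$, the sequence $(\Pi_{j+J,j})_j$ is stationary under $\mathbb E_t$. So $a^{l+1}_J$ is the average of $a^l_J$ and another variable with the same law. The parallelogram identity gives
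$$
\mathbb E_t(a^l_J-a^{l+1}_J)^2=\operatorname{Var}_t a^l_J-\operatorname{Var}_t a^{l+1}_J .
$$
These terms sum over $l\ge0$ to at most $1/4$. By the triangle and Cauchy–Schwarz inequalities,
$$
\frac1K\sum_{r<k\le K}\mathbb E_t|a^{k-r}_J-a^k_J|\le\frac rK\sum_{l=0}^{K-1}\mathbb E_t|a^l_J-a^{l+1}_J|\le\frac r{2\sqrt K}.
$$
The total error is at most $2r/K+4/K+r/(2\sqrt K)$. This is at most $\varepsilon$, because $r\le2\log_2(BK)$ and $K\ge2$. Take $\nu_t$ to be the mixture, over $k$ and $\Pi$, of the product laws with means $a^k$. ∎

To prove the theorem, let $g$ be the probability over $V$ that $\theta\in\mathcal I$, minus $1-\alpha$. It is continuous in $(t,h)$ because the weight of the observed point is positive. For fixed $(t,\ell)$, suppose that $J$ has probabilities proportional to $\varphi(t+hJ)\ell_J$. Then $p(\theta)$ is a randomized probability integral transform, and is exactly uniform. So the sum in (3) vanishes. ∎

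### A.2 Proof of Theorem 2

As $B\to\infty$ we have $h\to0$ and $hB\to\infty$, uniformly over the possible limits of $\sigma$.

(i) By monotonicity, $\mathcal I$ contains a point below $\vartheta=\theta-\eta\sigma/\sqrt n$ only if $p(\vartheta)>\alpha/2$. Apply Lemma 7, with $g$ the probability of this event over $V$. Fix $(t,\ell)$ and put
$$
u_b=h\varphi(t+hb)\ell_b,\qquad \delta=\frac{2\log\eta}{\eta},\qquad S_J=\sum_{b\le J-\delta/h}u_b .
$$
For $h\le1$ we have $\sum_bu_b\le2$. The weights at $\vartheta$ are proportional to $u_be^{-\eta hb}$. Hence, if $S_J>\delta$,
$$
p(\vartheta)\le\frac{2}{\delta e^{\eta\delta}}=\frac1{\eta\log\eta}<\frac\alpha2 .
$$
The indices with $S_J\le\delta$ form an initial segment. Since $u_b\le h$, their total weight is at most $\delta+(\delta/h+1)h=2\delta+h$.

It follows that $t\in[-2hB,hB]$ contributes at most $3(2\delta+h)$ to (3). For all other $t$, every grid point has $|t+hJ|>hB$, so these contribute at most $2\Phi(-hB)$. As $B\to\infty$, $\varepsilon$ tends to zero and the bound tends to $6\delta$. The upper end of $\mathcal I$ is treated symmetrically.

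(ii) By Lemma 9 below, $Z$ is within $o(1)$ in total variation of $(G,U)$, where $G\sim N(0,1)$ is independent of $U$. Cauchy–Schwarz then gives, for fixed $s$,
$$
\mathbb E\operatorname{osc}_\delta(Z+se_1)\le e^{s^2/2}\{\mathbb E\operatorname{osc}_\delta(Z)\}^{1/2}+o(1).
$$
By (8) below, $Z(i,j)-Z-h(i-j)e_1\to0$ in probability. So for fixed $B$ we may replace the labels, indexed again by $m$, with conditionally independent Bernoulli$(\pi(T+hm,U))$ variables.

Multiply the numerator and denominator of $p(\vartheta)$ by $h$. The term $m=0$ contributes $O(h)$. Given $(Z,J)$, the remaining sums have variance $O(h)$, and their means are Riemann sums for the two integrals in (2).

For fixed $A$, the grid covers $[-A,A]$ with probability tending to one as $B\to\infty$. The discretization error on this range is at most a constant, depending on $A$ and $\eta$, times
$$
h+\int\operatorname{osc}_h(x,U)\varphi(x)\,dx .
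$$
Its expectation is $h+\mathbb E\operatorname{osc}_h(Z)+o(1)$, which vanishes in the iterated limit. The contribution from outside $[-A,A]$ is uniformly small when $A$ is large.

It remains to bound the denominator $N_\eta(U)$ of (2) from below. Cauchy–Schwarz gives $N_0^2\le e^{\eta^2}N_\eta$. Therefore, for every $\delta>0$,
$$
\mathbb P(N_\eta(U)\le\delta,\ \widehat M=M)=\mathbb E[N_0\mathbf 1\{N_\eta\le\delta\}]+o(1)\le e^{\eta^2/2}\sqrt\delta+o(1).
$$
Since both p-values lie in $[0,1]$, the claim follows. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

As in other hardness results for black boxes (Kim and Barber, 2023), we construct an algorithm that looks constant on every query.

**Construction.** Let $X=(Y,\tau_0,\tau_1,\dots)$, where the $\tau_l$ are independent uniform variables, independent of $Y$. Under the null, $Y$ has density $\frac{15}{16}(1-y^2)^2$ on $[-1,1]$. Then $\theta=0$, $|\psi|\le3$, and the Fisher information is finite. Let $\mathbb F_{n,\eta}$ be the tilt of this law by $e^{\eta\psi/\sqrt n}$. Until the last step we work under the null.

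Choose $c\in(0,1/2)$ such that $d'=\lceil cn\rceil\le d_n-2$ for large $n$. Divide $[0,1]$ into $n^3$ equal cells, and attach an offset in $[0,1]^{d'+1}$ to each cell. Add the offset of the cell containing $\tau_0$ to $(\tau_1,\dots,\tau_{d'+1})$, modulo one. Apply quantile transforms to the result to obtain a copy $\psi'$ of $\psi$ and a vector $\gamma\sim N(0,I_{d'})$.

For every choice of offsets, $\xi=(\psi,\psi',\gamma)$ has the same law, with independent coordinates, and satisfies Assumptions 2 and 3. Now draw the offsets independently and uniformly. With probability $1-O(1/n)$ the observations fall in distinct cells, and then the features $(\psi'_i,\gamma_i)$ are i.i.d. and independent of $D$. We may assume this at a cost of $o(1)$.

Write $Z=(T,T',\Gamma)$ and $Q=(|\Gamma|^2-d')/\sqrt{2d'}$. Then $(T,T',Q)\Rightarrow N(0,I_3)$. Fix $A,x,\delta>0$, and put $\delta'=\delta\sqrt c/6$ and
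$$
\mathcal C=\{(t,t'):\Phi(t')\le e^{\eta(t-A)}\}.
$$
The algorithm returns $M$ if and only if
$$
Q>x,\qquad\text{or}\qquad Q>x-\delta'\ \text{ and }\ (T,T')\in\mathcal C .
$$

**The reruns reveal nothing.** Run the procedure with every answer set to $M$, and let $\chi$ indicate that it then excludes $0$. In this run, $\chi$ and the at most $B_n$ queries are independent of the features $(\psi'_i,\gamma_i)$.

Consider a query with multiplicities $1+u_i$, and put $v=\sum u_i^2$. Since $\sum u_i=0$, its value of $\Gamma$ is
$$
\Gamma^*=\Gamma+\sqrt{v/n}\,\zeta,\qquad\zeta\sim N(0,I_{d'})\text{ independent of }\Gamma . \tag{5}
$$
Let $\beta^2=4\log(nB_n)=o(\sqrt n)$. By a union bound, with probability tending to one we have $|\Gamma|^2\le2d'$, and every query has $|\zeta|^2\ge d'/2$ and $|\zeta^\top\Gamma|\le\beta|\Gamma|$. With $z=vd'/n$, this gives
$$
|\Gamma^*|^2-|\Gamma|^2\ge z/2-2\beta\sqrt{2z}\ge z/4-8\beta^2 .
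$$
Hence every query satisfies
$$
Q^*\ge Q+\frac{\sqrt c}{6}\,\frac v{\sqrt n}-\epsilon_n,\qquad\epsilon_n=\frac{8\beta^2}{\sqrt{2d'}}\to0 . \tag{6}
$$

Let $\mathcal C_\delta$ be the set of points whose sup-norm ball of radius $3\delta$ lies in $\mathcal C$. Suppose that (6) holds, that $Q>x-\delta'+\epsilon_n$, and that $(T,T')\in\mathcal C_\delta$. Then $M$ is selected on $D$, and there are two kinds of query.

- If $v\ge\delta\sqrt n$, then $Q^*>x$.
- If $v<\delta\sqrt n$, then $Q^*>x-\delta'$. The $u_i$ are integers, so $\sum|u_i|\le v$, and $T,T'$ each move by at most $3\delta$.

In both cases the answer is $M$. So on this event the actual run coincides with the run defining $\chi$.

**Conclusion.** Write $\bar\Phi=1-\Phi$, and let $P_{\mathcal C}$ be the standard Gaussian measure of $\mathcal C$. Since $Q$ is independent of $(\chi,T,T')$,
$$
\mathbb P(0\notin\mathcal I_n,\ \widehat M=M)\ge\bar\Phi(x-\delta')\,\mathbb E[\chi\mathbf 1_{\mathcal C_\delta}(T,T')]-o(1).
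$$
The selection probability does not depend on the offsets, and
$$
\bar\Phi(x)-o(1)\le\mathbb P(\widehat M=M)\le\bar\Phi(x)+\bar\Phi(x-\delta')P_{\mathcal C}+o(1).
$$
Validity holds uniformly over the offsets, and hence on average over them. Therefore
$$
\limsup_n\mathbb E[\chi\mathbf 1_{\mathcal C_\delta}(T,T')]\le\alpha\Big(P_{\mathcal C}+\frac{\bar\Phi(x)}{\bar\Phi(x-\delta')}\Big).
$$
Let $x\to\infty$ and then $\delta\to0$, using that the boundary of $\mathcal C$ is null. Next integrate out $T'$, which is independent of $(\chi,T)$. With $G\sim N(0,1)$, we obtain
$$
\limsup_n\mathbb E\big[\chi\,e^{\eta\min(T,A)}\big]\le\alpha\,\mathbb E e^{\eta\min(G,A)} .
$$
Because $\psi$ is bounded, $e^{\eta T}$ is uniformly integrable. Letting $A\to\infty$ gives $\limsup_n\mathbb E[\chi e^{\eta T}]/\mathbb Ee^{\eta T}\le\alpha$. This ratio is the probability of excluding $0$ under $\mathbb F_{n,\eta}$ with the constant algorithm. ∎

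**Proof of Corollary 4.** If $d_n=o(n)$, use the long walk with $K_n=B_n\to\infty$ slowly enough. The bounds in Theorems 1 and 2(i) are uniform over $\mathcal F_n$, so a diagonal argument shows that this procedure is valid and root-$n$.

Otherwise, apply Theorem 3 along a subsequence on which $d_n/n$ is bounded below. Under $\mathbb F_{n,\eta}$, a valid set contains both $0$ and $\theta$ with probability at least $1-2\alpha-o(1)$. Since $\eta$ is arbitrary, the set is not root-$n$. ∎

### A.4 Proof of Proposition 5

Choose $d'<d_n$ with $\sqrt n\ll d'\ll n$. Let $X=\xi=(Y,\gamma)\sim N(0,I_{1+d'})$ and write $Z=(T,\Gamma)$. The number of heads in a batch is binomial with mean $H_n\asymp\sqrt n$. So the resample at offset $m\neq0$ has $v=2|m|H_n(1+o_p(1))$, and $z=vd'/n\to\infty$. By (5), $|\Gamma^*|^2-|\Gamma|^2=z(1+o_p(1))$. Hence the statistic
$$
\Theta=\frac Th+\frac{n|\Gamma|^2}{2H_nd'}
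$$
changes by $m+|m|+o_p(1)$. Let the algorithm return $M$ when $\Theta\bmod(2B+2)$ lies in $(0,1)$.

The second term of $\Theta$ is independent of $T$. It has a unimodal density whose maximum is $O(\sqrt{d'/n})\to0$. So $\Theta\bmod(2B+2)$ is asymptotically uniform and independent of $T$, and the selection probability tends to $1/(2B+2)$.

Given selection, with probability tending to one, $\ell_m=1$ for all $m<0$ and $\ell_m=0$ for all $m>0$. Thus $p(\theta)$ converges in law to
$$
V\varphi(G)\Big/\sum_{m=-J}^0\varphi(G+hm),\qquad G\sim N(0,1).
$$
This tends to zero in probability as $B\to\infty$. ∎

### A.5 Technical lemmas

Assume that $d\le n$ and that $n$ is large. Let $R=n^{-1/2}\sum\xi(X_i)$, where the sum runs over $n'\ge n/2$ of the observations.

**Lemma 8 (Effect of one pair).** Let $f$ be measurable with $|f|\le1$, and put $\bar f(x)=\mathbb Ef(R+x)$.

(a) For $1\le k\le\sqrt n/2$ and all $x$, the Hilbert–Schmidt norm of $\nabla^k\bar f(x)$ is at most $(4\kappa k)^{k/2}$.

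(b) Let $\xi,\xi'$ be independent copies of $\xi(X)$. Let $\sqrt n\,S$ be one of $\xi,\ 2\xi,\ 2\xi',\ \xi+\xi'$, where the choice may depend on $(\xi,\xi')$. If $\mathbb E\omega^4\le C$, then
$$
\big|\mathbb E\big[\omega\{\bar f(S)-\bar f(0)-S^\top\nabla\bar f(0)\}\big]\big|\le C\sqrt d/n .
$$

A second-order Taylor bound would give only $d/n$ in (b). The improvement to $\sqrt d/n$ is what allows $d=o(n)$.

*Proof.* (a) Form $k$ disjoint groups of observations, each consisting of $\lfloor n'/(kn_0)\rfloor\ge n/(4kn_0)$ blocks of size $n_0$. The score of a sum of independent blocks is the conditional expectation of their average score (Stam, 1959). So the contribution of each group to $R$ has Fisher information at most $4\kappa kI_d$.

Let $\rho_1,\dots,\rho_k$ be the scores of these contributions. Placing one derivative on each factor of the convolution gives
$$
\nabla^k\bar f(x)=(-1)^k\,\mathbb E[f(R+x)\,\rho_1\otimes\dots\otimes\rho_k].
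$$
By independence, $\mathbb E\langle H,\rho_1\otimes\dots\otimes\rho_k\rangle^2\le(4\kappa k)^k\|H\|^2$ for every tensor $H$. This proves (a).

(b) Let $\mathcal G$ be the event that $|\xi|,|\xi'|\le\sqrt n$. By Cauchy–Schwarz and Assumption 2, its complement contributes at most $C/n$. On $\mathcal G$ we have $|S|\le2$.

The matrix $\Sigma=\mathbb E[|\omega|SS^\top]$ satisfies $\Sigma\preceq(C/n)I_d$, so its Hilbert–Schmidt norm is at most $C\sqrt d/n$. Let tildes denote an independent copy. For $k\ge2$,
$$
\big\|\mathbb E[\omega\mathbf 1_{\mathcal G}S^{\otimes k}]\big\|^2=\mathbb E\big[\omega\tilde\omega\mathbf 1_{\mathcal G}\mathbf 1_{\tilde{\mathcal G}}(S^\top\tilde S)^k\big]\le4^{k-2}\,\mathbb E\big[|\omega\tilde\omega|(S^\top\tilde S)^2\big]=4^{k-2}\|\Sigma\|^2 .
$$
Expand $\bar f$ at $0$, with remainder of order $k_0=\lfloor\sqrt n/2\rfloor$, and put $c_k=2^{k-2}(4\kappa k)^{k/2}/k!$. The contribution of $\mathcal G$ is at most
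$$
\|\Sigma\|\sum_{k\ge2}c_k+c_{k_0}\operatorname{tr}\Sigma .
$$
Since $c_k$ decays faster than geometrically, the series converges and $c_{k_0}\sqrt d\le C$. Finally, $\operatorname{tr}\Sigma\le Cd/n$. ∎

**Lemma 9 (One Gaussian direction).** Let $n'\ge n/2+1$, write $R=(R_1,R_\perp)$, and let $G\sim N(0,1)$ be independent of $R$. The total variation distance between $R$ and $(G,R_\perp)$ is at most $C(\sqrt{d/n}+1-n'/n)$.

*Proof.* Let $0\le f\le1$ be measurable. For each $u$, Stein's equation
$$
\partial_1g(t,u)-t\,g(t,u)=f(t,u)-\mathbb Ef(G,u)
$$
has a solution with $|g|\le2$ and $|\partial_1g|\le2$ (Chen et al., 2011, Lemma 2.4). Its integral formula shows that it is jointly measurable.

Remove one summand $S=\xi/\sqrt n$ from $R$, and define $\bar g$ using the remaining summands. Recall that $\mathbb E\psi=0$ and $\mathbb E[\psi\xi]=e_1$. Lemma 8(b) with $\omega=\psi$ gives
$$
\mathbb E[R_1g(R)]=\frac{n'}{\sqrt n}\,\mathbb E[\psi\,\bar g(S)]=\frac{n'}n\,\partial_1\bar g(0)+O(\sqrt{d/n}).
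$$
Lemma 8(a) with $k=2$ gives $\mathbb E\,\partial_1g(R)=\mathbb E\,\partial_1\bar g(S)=\partial_1\bar g(0)+O(\sqrt{d/n})$. Subtracting the two identities proves the claim. ∎

### A.6 Proof of Lemma 6

Put $\lambda=\sigma n^{-1/10}$ and $\mu=2\lambda/\sqrt n$, so that $q\mu\to h$. For a pair $(X,X')$, define
$$
A=\frac{\xi+\xi'}{\sqrt n},\qquad W=\operatorname{sign}(Y-Y')\frac{\xi-\xi'}{\sqrt n},\qquad\omega=\min\Big\{\frac{|Y-Y'|}\sigma,\frac1\lambda\Big\}.
$$
The coin shows heads with probability $\lambda\omega$. Let $\Delta=W$ on heads and $\Delta=0$ on tails. Playing the pair changes its contribution to $Z$ from $A$ to $A+\Delta$ in an up batch, and to $A-\Delta$ in a down batch.

Without the truncation in $\omega$, we would have $\sqrt n\,\mathbb E[\omega W]=2e_1$. The inequality $(x-1/\lambda)_+\le\lambda^2x^3$ for $x\ge0$, together with Hölder's inequality, bounds the effect of the truncation by $C\lambda^2$ in every unit direction. Thus
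$$
\mathbb E\omega^4\le C,\qquad\big|\sqrt n\,\mathbb E[\omega W]-2e_1\big|=o(1). \tag{7}
$$
It follows that $|\mathbb E\Delta-\mu e_1|=o(\mu)$ and $\mathbb E\Delta\Delta^\top\preceq C\mu n^{-1/2}I_d$. Fix $i,j$, and put $s_n=q\mu(i-j)$ and $s=h(i-j)$. Summing over the played pairs gives
$$
Z(i,j)=Z+s_ne_1+E,\qquad\mathbb E|E|^2=O(d/\sqrt n)+o(1),\qquad\mathbb EE_1^2=o(1). \tag{8}
$$

**Part (b).** Fix $N$ and consider the arrays
$$
\mathbf Z=(Z(a,b))_{a,b\le N},\qquad\mathbf Z'=(Z(i+a,j+b))_{a,b\le N}.
$$
Adding a vector to an array means adding it to every entry. Let $R$ be the contribution to $Z$ of the $n-o(n)$ observations outside the first $i+N$ up batches and the first $j+N$ down batches.

*Step 1: $\mathbf Z'$ and $\mathbf Z+s_ne_1$ are within $o(1)$ in total variation.* The array $\mathbf Z'$ is determined by $Z(i,j)$ and by the next $N$ batches of each kind, with their coins. We use Lindeberg's replacement method. For each of the $(i+j)q$ pairs played in $D(i,j)$, in turn, replace $\pm\Delta$ by $\pm\mu e_1$.

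Condition on all other pairs and coins outside $R$. The expectation of a test function bounded by one then changes from $\mathbb E\bar f(A\pm\Delta)$ to $\mathbb E\bar f(A\pm\mu e_1)$, for some $\bar f$ as in Lemma 8. Apply Lemma 8(b) to $S=A\pm W$ and to $S=A$, and use (7). This gives
$$
\mathbb E\bar f(A\pm\Delta)-\mathbb E\bar f(A)=\lambda\,\mathbb E\big[\omega\{\bar f(A\pm W)-\bar f(A)\}\big]=\pm\mu\,\partial_1\bar f(0)+o(\mu)+O(\mu\sqrt{d/n}).
$$
On the other hand, Lemma 8(a) and $\mathbb E|A|\le\sqrt{2d/n}$ give
$$
\mathbb E\bar f(A\pm\mu e_1)-\mathbb E\bar f(A)=\pm\mu\,\partial_1\bar f(0)+O(\mu\sqrt{d/n}).
$$
These bounds are uniform in the test function. Since $q\mu$ is bounded and $d=o(n)$, the errors sum to $o(1)$.

After all the replacements, the array starts at $Z+s_ne_1$ and takes its increments from $N$ batches of each kind. The batches are i.i.d., and $Z$ is symmetric in them. So this array has the law of $\mathbf Z+s_ne_1$.

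*Step 2: translation is exponential tilting.* Let $F$ be continuous with compact support on $\mathbb R\times[0,1]^{(N+1)^2}$. Define $\Psi(\mathbf Z)=F(T,\pi(\mathbf Z))$, where $T$ is the first coordinate of the entry $(0,0)$ and $\pi$ acts entrywise.

The array $\mathbf Z-R$ is independent of $R$, and $T=R_1+o_p(1)$. By Lemma 9, we may replace $R$ by $(G,R_\perp)$ in bounded expectations. Shifting $G$ by $s_n$ amounts to inserting the density $e^{s_nG-s_n^2/2}$. This density is uniformly integrable, and $\Psi e^{sT}$ is bounded. Hence
$$
\mathbb E\Psi(\mathbf Z+s_ne_1)=\mathbb E\big[\Psi(\mathbf Z)e^{sT-s^2/2}\big]+o(1).
$$

*Step 3: passage to the limit.* By (8), the first coordinate of $Z(i,j)$ is $T+s+o_p(1)$. Write $\Pi'=(\Pi_{i+a,j+b})_{a,b}$. Steps 1 and 2 give
$$
\int\varphi(t)\,\mathbb E_tF(t+s,\Pi')\,dt=\int\varphi(t-s)\,\mathbb E_tF(t,\Pi)\,dt=\int\varphi(t)\,\mathbb E_{t+s}F(t+s,\Pi)\,dt .
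$$
Since $F$ and $N$ are arbitrary, part (b) follows.

**Part (a).** Put $Z_l=Z(\max(l,0),\max(-l,0))$, and consider $\mathbf Z=(Z_l)_{|l|\le N}$ and $\mathbf Z'=(Z_{m+l})_{|l|\le N}$. Let $R$ omit the first $|m|+N$ batches of each kind. Only Step 1 changes.

By (8), $Z_m=Z+s_ne_1+E$, where $E$ is a function of the omitted batches. Since $d=o(\sqrt n)$, we have $\mathbb E|E|\to0$. Given those batches, subtracting $E$ from $\mathbf Z'$ is a translation of $R$. By Lemma 8(a) with $k=1$, this costs at most $C|E|$ in total variation.

For $l$ of either sign, $Z_{l+1}-Z_l$ is the sum of $\Delta$ over one batch, and distinct values of $l$ use distinct batches. The batches are i.i.d., and $Z$ is symmetric in them. So $\mathbf Z'-E$ has the law of $\mathbf Z+s_ne_1$. Steps 2 and 3 now apply unchanged. ∎
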